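# Treatment Effects without a Propensity Model: Unlabeled Sample Complexity and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an average treatment effect when the outcome regression lies in a known class $\mathcal G$ and nothing beyond overlap is known about treatment assignment. Outcomes are recorded for only some of the units. With a known propensity score, order $\varepsilon^{-2}$ outcomes give accuracy $\varepsilon$. We determine, for every bounded convex class, how many unlabeled units replace this knowledge. For a constant effect, the answer is the fat-shattering dimension $\mathrm{fat}_\varepsilon(\mathcal G)$, up to constants. For a varying effect, it is $\sup_{\gamma\ge\varepsilon}(\gamma/\varepsilon)\,\mathrm{fat}_\gamma(\mathcal G)$, up to logarithms. Without unlabeled data, root-$n$ estimation is possible if and only if $\mathrm{fat}_\gamma(\mathcal G)=O(\gamma^{-2})$, and the semiparametric efficiency bound is uniformly attainable if and only if $\mathrm{fat}_\gamma(\mathcal G)=o(\gamma^{-2})$. The last condition holds for some classes that are not Donsker. We also show that dropping convexity can raise the unlabeled sample complexity by a factor of order $\varepsilon^{-2}$.

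## 1 Introduction

Logs of past decisions are often plentiful, while the outcomes of those decisions are expensive to measure. A hospital knows which patients received a drug long before it has reviewed their charts. If the rule that assigned the treatments is known, inverse propensity weighting estimates the average effect from $n$ outcomes at rate $n^{-1/2}$, however complicated the outcome regression is. Usually the rule is unknown, and there may be no credible model for it.

In that case the outcome regression must be restricted, since otherwise no uniformly consistent estimator exists [24]. It has not been known exactly which restrictions are enough. The general results are sufficient conditions, such as the Donsker property [15]. Sharp thresholds are available for particular families, such as Hölder balls [25] and functions on a finite set [30]. Unlabeled units add a second issue. They reveal something about the assignment rule, but no finite number of them can estimate an arbitrary rule. We answer the following questions.

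*For which outcome classes is root-$n$ or efficient estimation possible with no model for the propensity score? When it is not, how many unlabeled units restore the root-$n$ rate?*

**Our Approach.** We compute balancing weights on all units and apply them to the labeled ones. A direct analysis compares these weights with the true inverse propensities, whose imbalance is a Rademacher average of the class. That comparison can be very loose. By duality, slightly perturbed weights have small imbalance as soon as the class satisfies a *relative* deviation inequality. We prove such inequalities from the fat-shattering dimension. Conversely, a shattered set lets the assignment rule and the regression share a hidden sign pattern that imitates a treatment effect. The pattern can be detected only at covariate values that occur more than once.

**Contributions.** The first three results hold for every bounded convex class $\mathcal G$, uniformly over covariate distributions.

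1). For a constant effect, accuracy $\varepsilon$ with the optimal order $\varepsilon^{-2}$ of labels requires, and is achieved by, order $\varepsilon^{-2}+\mathrm{fat}_{\Theta(\varepsilon)}(\mathcal G)$ units in total. No logarithms are lost (Theorem 1).

2). For a varying effect, a multiscale version of the dimension gives the answer up to logarithms. It can be larger by a factor of about $1/\varepsilon$ (Theorem 2).

3). In both models we give necessary and sufficient conditions for root-$n$ estimation (Corollary 1) and for uniform efficiency (Theorem 3).

4). Convexity is needed. Some classes of dimension at most $k$ require order $k/\varepsilon^2$ units (Theorem 4).

We know of no earlier condition that is both necessary and sufficient for either property over all convex outcome classes.

## 2 Related Work

**Semiparametric Estimation.** The classical efficient variances for our two models are due to Robinson [26], Chamberlain [9] and Hahn [14]. Double machine learning [11] attains root-$n$ rates when both the propensity and the regression are estimated accurately enough. Robins et al. [25] prove lower bounds over Hölder balls by correlating random perturbations of the two functions. Our lower bounds transfer that device to shattered sets. Zeng et al. [30] treat finite covariate spaces by moment matching, a method developed in [29] that we also use. Recent work on variance estimation under rough designs [5, 12] is likewise specific to Hölder classes.

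**Balancing Weights and Unlabeled Data.** Our weights are the minimax linear weights of Donoho [13], studied for treatment effects in [4, 16]. Hirshberg and Wager [15] prove efficiency of an augmented version under Donsker conditions, with essentially no assumption on the propensity beyond overlap. Theirs is the closest earlier upper bound. Its conditions refer to a given distribution, whereas ours are distribution-free and also necessary. Semi-supervised estimators of treatment effects appear in [8, 10], where the unlabeled units are used to fit a propensity model.

**Scale-Sensitive Dimensions.** The fat-shattering dimension [17] characterizes uniform convergence [1] and agnostic learning [6], and it controls metric entropy [21, 28]. Mou et al. [22] use it in finite-sample lower bounds for off-policy estimation with a *known* propensity, where the rate $n^{-1/2}$ is always available. Our combinatorial tool is the disambiguation argument of Alon, Hanneke, Holzman and Moran [2].

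## 3 Semi-Supervised Effect Estimation via Balancing Weights

**Notation.** For $u,v\in\mathbb R^N$, let $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. Inside these expressions, a function stands for its vector of values on the sample. Positive constants $c,C$ depend only on the overlap parameter $\kappa$ below and may change between occurrences. Subscripts indicate further dependence.

### 3.1 Problem Setup

A unit is a triple $(Z,A,Y)$ with covariate $Z\in\mathcal Z$, treatment $A\in\{0,1\}$ and outcome $Y\in\mathbb R$. We observe $(Z_i,A_i)$ for $N$ independent units. We observe $Y_i$ only on an independent, uniformly random set $\mathcal L$ of $n\le N$ indices. Equivalently, there are $n$ labeled and $N-n$ unlabeled units.

Let $\mathcal G$ be a known nonempty class of measurable functions $\mathcal Z\to[-1,1]$. To avoid measurability issues, assume that it has a countable subclass that is dense under pointwise convergence. Fix $\kappa\in(0,1/4]$.

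**Assumption 1.** The propensity $\pi(z)=\mathbb P(A=1\mid Z=z)$ lies in $[\kappa,1-\kappa]$, the noise satisfies $\mathrm{Var}(Y\mid Z,A)\le1$, and
$$\mathbb E[Y\mid Z=z,A=a]=\beta\,(a-\tfrac12)+g_a(z),\qquad |\beta|\le1,\quad g_0,g_1\in\mathcal G .$$

The law of $Z$ and the function $\pi$ are otherwise arbitrary. The target is the average effect
$$\theta=\beta+\mathbb E[g_1(Z)-g_0(Z)].$$
The *varying-effect model* $\mathcal P_{\rm var}$ consists of all laws satisfying Assumption 1. The *constant-effect model* $\mathcal P_{\rm con}$ also requires $g_0=g_1$, so it is a partially linear model. Define
$$R_{\rm con}(n,N)=\inf_{\hat\theta}\sup_{P\in\mathcal P_{\rm con}}\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2},$$
and define $R_{\rm var}\ge R_{\rm con}$ in the same way.

### 3.2 Meta Algorithm

Except in Section 5, we make the following assumption.

**Assumption 2.** The class $\mathcal G$ is convex.

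Fix any $g^\circ\in\mathcal G$ and put
$$\mathcal H=\{g-g'+t:\ g,g'\in\mathcal G,\ |t|\le1\}.$$
This class is convex, symmetric and bounded by $3$. The regression function of $Y-g^\circ(Z)$ lies in the class $\mathcal F$ given, in the two models respectively, by
$$\mathcal F_{\rm con}=\{\beta(a-\tfrac12)+h(z):|\beta|\le1,\ h\in\mathcal H\},\qquad \mathcal F_{\rm var}=\{f: f(\cdot,0),f(\cdot,1)\in\mathcal H\}.$$

> **Algorithm 1 (Semi-Supervised Balancing).** Input: the data and a parameter $\lambda>1$.
>
> 1. **Imbalance.** For $w\in\mathbb R^N$, define
> $$I(w)=\sup_{f\in\mathcal F}\ \frac1N\sum_{i=1}^N\big[w_if(Z_i,A_i)-f(Z_i,1)+f(Z_i,0)\big].$$
> 2. **Weights.** Let $\hat w$ minimize $\Phi(w)=\lambda I(w)^2+\|w\|^2/n$.
> 3. **Return** $\hat\theta=n^{-1}\sum_{i\in\mathcal L}\hat w_i\,(Y_i-g^\circ(Z_i))$.

Step 2 is a strictly convex program that uses no outcomes. Its value controls the risk, as the next proposition shows. The proof is in Appendix B.

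**Proposition 1 (Risk of the Balancing Estimator).** In either model,
$$\mathbb E(\hat\theta-\theta)^2\le10\,\mathbb E\Phi(\hat w)+\frac{\lambda}{\lambda-1}\cdot\frac{\mathrm{Var}(g_1(Z)-g_0(Z))}{N}.$$
If $N=n$, the factor $10$ can be replaced by $1$.

## 4 Main Theory

A class *$\gamma$-shatters* points $z_1,\dots,z_k$ if there is a witness $r\in\mathbb R^k$ with the following property. For every $s\in\{\pm1\}^k$, some member $g$ satisfies $s_j(g(z_j)-r_j)\ge\gamma$ for all $j$. The dimension $\mathrm{fat}_\gamma$ is the supremum of such $k$, possibly infinite. The results of this section are proved in Appendix C.

### 4.1 One Scale Governs a Constant Effect

**Theorem 1 (Unlabeled Sample Complexity, Constant Effect).** Under Assumptions 1 and 2, the following hold for all $\varepsilon\in(0,c)$ and $N\ge n$.

(i) If $n\ge C\varepsilon^{-2}$ and $N\ge C\,\mathrm{fat}_{c\varepsilon}(\mathcal G)$, then Algorithm 1 with $\lambda=2$ has root mean squared error at most $\varepsilon$ on $\mathcal P_{\rm con}$.

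(ii) If $R_{\rm con}(n,N)\le\varepsilon$, then
$$n\ge c\,\varepsilon^{-2}\qquad\text{and}\qquad N\ge\frac{c\,\mathrm{fat}_{C\varepsilon}(\mathcal G)}{n\varepsilon^2}.$$

When $n\asymp\varepsilon^{-2}$, the two parts match up to constants in the sample size and in the scale. These constants do not depend on $\mathcal G$.

### 4.2 All Coarser Scales Govern a Varying Effect

A constant effect can be estimated wherever the data are dense. An average of varying effects must also account for rare regions. A region of probability $\varepsilon/\gamma$ matters as soon as the effect can change there by $\gamma$. This leads to the quantity
$$D_p(\varepsilon;\mathcal G)=\sup_{\gamma\ge\varepsilon}\ \frac\gamma\varepsilon\,\log^p\!\Big(\frac{e\gamma}\varepsilon\Big)\,\mathrm{fat}_\gamma(\mathcal G).$$

**Theorem 2 (Unlabeled Sample Complexity, Varying Effect).** Under Assumptions 1 and 2, the following hold for all $\varepsilon\in(0,c)$, $N\ge n$ and $L\ge1$.

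(i) If $n\ge C\varepsilon^{-2}$ and $N\ge C\,D_4(c\varepsilon;\mathcal G)$, then Algorithm 1 with $\lambda=2$ has root mean squared error at most $\varepsilon$ on $\mathcal P_{\rm var}$.

(ii) If $R_{\rm var}(n,N)\le\varepsilon$ and $n\le L\varepsilon^{-2}$, then $N\ge c_L\,D_{-2}(C\varepsilon;\mathcal G)$.

The logarithms involve only the ratio $\gamma/\varepsilon$, and they disappear from the following characterization.

**Corollary 1 (Root-$n$ Estimability).** Let $q\ge1$ and $N=\lceil n^q\rceil$. For convex $\mathcal G$, the following are equivalent:

(a) $R_{\rm var}(n,N)=O(n^{-1/2})$;

(b) $R_{\rm con}(n,N)=O(n^{-1/2})$;

(c) $\mathrm{fat}_\gamma(\mathcal G)=O(\gamma^{-2q})$ as $\gamma\to0$.

### 4.3 An Exact Condition for Efficiency

Now let $N=n$. For noise of variance one and unrestricted nuisance functions, the classical efficient variances are
$$V_{\rm con}(P)=\frac1{\mathbb E[\pi(1-\pi)]},\qquad V_{\rm var}(P)=\mathbb E\Big[\frac1{\pi(1-\pi)}\Big]+\mathrm{Var}(g_1-g_0),$$
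where all functions are evaluated at $Z$.

**Theorem 3 (Uniform Efficiency).** Let $\mathcal G$ be convex, and let $(\mathcal P,V)$ be either model with its variance. There are estimators $\hat\theta_n$ with
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \frac{n\,\mathbb E(\hat\theta_n-\theta)^2}{V(P)}\le1$$
if and only if $\gamma^2\,\mathrm{fat}_\gamma(\mathcal G)\to0$ as $\gamma\to0$. The condition remains necessary when the noise is known to be standard Gaussian.

**Implications and Discussions:**

1). Balancing can be much cheaper than uniform convergence. Let $\mathcal G$ contain all functions from $k$ points to $[-1,1]$, with $k\ge\varepsilon^{-2}$. Uniform convergence to accuracy $\varepsilon$ takes order $k/\varepsilon^2$ units. A constant effect takes order $k$ units. A varying effect takes $k/\varepsilon$ units up to logarithms, as it does when every unit is labeled [30].

2). The Donsker property is not necessary for efficiency. Section 6 gives a class that satisfies the condition of Theorem 3 but is not Donsker for the uniform distribution.

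3). When $\mathrm{fat}_\gamma\asymp\gamma^{-2}$, the rate $n^{-1/2}$ is attainable without unlabeled data, but the efficient constant is not attainable uniformly.

4). Our characterization concerns the optimal label budget $n\asymp\varepsilon^{-2}$. For larger budgets, the two parts of Theorem 1 differ by the factor $n\varepsilon^2$, and we do not determine the exact trade-off.

## 5 Extension to Non-Convex Function Classes

The upper bounds apply to any class after passing to its convex hull. If $|\mathcal G|\le2^k$, the hull has $\mathrm{fat}_\gamma\le2k/\gamma^2$. Hence $n\ge C\varepsilon^{-2}$ and $N\ge Ck\varepsilon^{-2}$ suffice in both models. The class itself has dimension at most $k$ at every scale, yet the extra factor $\varepsilon^{-2}$ can be necessary.

**Theorem 4 (Convexity Is Needed).** For all $\varepsilon\in(0,c)$ and integers $k\ge C$, there is a class with $|\mathcal G|\le2^k$ such that $R_{\rm con}(n,N)>\varepsilon$ whenever $n\le k/4$ and $N\le k/(256\varepsilon^2)$.

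Both statements are proved in Appendix E.

## 6 Examples

**Smoothness and shape constraints.** A Hölder ball of order $\alpha$ on $[0,1]^d$ has $\mathrm{fat}_\gamma\asymp\gamma^{-d/\alpha}$. The bounded convex Lipschitz functions on $[0,1]^d$ have $\mathrm{fat}_\gamma\asymp\gamma^{-d/2}$. The upper bounds follow from sup-norm entropy [7, 18]. The lower bounds follow from disjoint smooth bumps, added to a fixed quadratic in the convex case.

With $N=\lceil n^q\rceil$, root-$n$ estimation is therefore possible exactly when $q\ge d/(2\alpha)$ and $q\ge d/4$, respectively. For convex Lipschitz functions and no unlabeled data, it is possible exactly when $d\le4$, and uniform efficiency is possible exactly when $d\le3$.

**An $\ell_1$ ball.** For $\mathcal G=\{z\mapsto u^\top z:\|u\|_1\le1\}$ on $[-1,1]^d$, one has $\mathrm{fat}_\gamma\asymp\gamma^{-2}\log d$ when $\gamma$ is small and $d\ge\gamma^{-4}$ [20]. In this range both models need order $\varepsilon^{-2}\log d$ units, of which only order $\varepsilon^{-2}$ must be labeled.

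**Efficiency without the Donsker property.** Let $\psi_{jl}$ be the $\pm1$-valued Haar function on the $l$-th dyadic interval of length $2^{-j}$. Take
$$\mathcal G=\Big\{\sum_{j\ge1}\sum_lc_{jl}\psi_{jl}:\ |c_{jl}|\le\frac{2^{-j/2}}{3j}\Big\}.$$
Every member is uniformly within $C2^{-J/2}/J$ of a fixed space of dimension at most $2^{J+1}$. Hence $\mathrm{fat}_\gamma=O(\gamma^{-2}/\log^2(1/\gamma))$, and Theorem 3 applies. Under the uniform distribution, the Brownian bridge indexed by the first $J$ levels has expected supremum proportional to $\sum_{j\le J}1/j$. This diverges, so the class is not Donsker.

## 7 Conclusion

For convex outcome classes, the fat-shattering dimension measures how many unlabeled units substitute for knowing the assignment rule. The same dimension gives exact conditions for root-$n$ estimation and for uniform efficiency. The trade-off at larger label budgets, the logarithmic gap in Theorem 2, and a characterization for non-convex classes remain open.

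---

**Index of Appendices.**

- §A Preliminaries
- §B Omitted Proof in Section 3
- §C Omitted Proofs in Section 4
- §D Supporting Lemmas and Proofs
- §E Omitted Proofs in Section 5

## A Preliminaries

**Convex classes shatter cubes.** If a convex class $\gamma$-shatters $k$ points with witness $r$, then its restriction to them contains $r+[-\gamma,\gamma]^k$. Indeed, for each $v\in\mathbb R^k$, the function realizing the signs of $v$ satisfies $v^\top(g-r)\ge\gamma\|v\|_1$. So no hyperplane strictly separates a point of the cube from the convex hull of the $2^k$ realizing functions.

**Hellinger distance.** Let $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. Then $H$ is a metric, $\mathrm{TV}\le H$, and $H^2\le\int(p-q)^2/(p+q)$. Also, $H^2$ is jointly convex and is subadditive over products.

**Classical results.** We use Hoeffding's inequality, the minimax theorem for bilinear functions on compact convex sets, and the following two inequalities.

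- *Rogers–Shephard* [27]. A convex body $Q\subset\mathbb R^k$ satisfies $\mathrm{vol}(Q-Q)\le4^k\,\mathrm{vol}(Q)$.
- *Markov* (see [19]). A polynomial $p$ of degree at most $K$ satisfies $|p'(0)|\le2K^2\sup_{[0,1]}|p|$.

## B Omitted Proof in Section 3

**Proof of Proposition 1.** Let $f\in\mathcal F$ be the regression function of $Y-g^\circ(Z)$. Then $|f|\le3$. Condition on $X=(Z_i,A_i)_{i\le N}$, which determines $\hat w$.

The conditional mean of $\hat\theta$ is $\langle\hat w,f\rangle$. The outcome noise contributes at most $\|\hat w\|^2/n$ to its conditional variance. Sampling $\mathcal L$ without replacement contributes at most $\|\hat wf\|^2/n\le9\|\hat w\|^2/n$, and contributes nothing if $n=N$.

Let $\theta_N=N^{-1}\sum_i[f(Z_i,1)-f(Z_i,0)]$. It has mean $\theta$ and variance $\mathrm{Var}(g_1-g_0)/N$. Since $\mathcal F$ is symmetric, $|\langle\hat w,f\rangle-\theta_N|\le I(\hat w)$. Therefore
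$$(\langle\hat w,f\rangle-\theta)^2\le\lambda I(\hat w)^2+\frac\lambda{\lambda-1}(\theta_N-\theta)^2 .$$
Add the conditional variance and take expectations. ∎

## C Omitted Proofs in Section 4

### C.1 Upper Bounds

The following two lemmas are proved in §D.

**Lemma 1.** For convex $\mathcal G$ and all $\gamma>0$, we have $\mathrm{fat}_\gamma(\mathcal H)\le C\,\mathrm{fat}_{\gamma/256}(\mathcal G)+1$.

**Lemma 2.** Let $\tau\in(0,\kappa/4]$ and $\delta\in[1/N,1]$.

- In the constant-effect model, assume $\mathrm{fat}_\delta(\mathcal H)\le c_\tau N$ and put $V_0=1/\mathbb E[\pi(1-\pi)]$.
- In the varying-effect model, assume $D_4(\delta;\mathcal H)\le N$ and put $V_0=\mathbb E[1/(\pi(1-\pi))]$.

In both cases,
$$\mathbb E\Phi(\hat w)\le\frac{(1+C\tau)V_0}{n}+C_\tau\lambda\Big(\delta^2+\frac{\log^2(2N)}{N^2}\Big).$$

Since $\mathrm{fat}_\gamma(\mathcal H)=0$ for $\gamma>3$, Lemma 1 also gives
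$$D_4(\delta;\mathcal H)\le C\,D_4(\delta/256;\mathcal G)+(3/\delta)\log^4(3e/\delta).\tag{1}$$

**Proof of Theorems 1(i) and 2(i).** Take $\tau=\kappa/4$ and $\delta=c_1\varepsilon$. The last term of (1) is at most $C\delta^{-2}$. Given $c_1$, Lemma 1 and (1) show that the hypotheses of Lemma 2 hold for suitable constants in the theorems. Proposition 1 then bounds the mean squared error by $C(1/n+\delta^2)$, with $C$ independent of $c_1$. This is at most $\varepsilon^2$ when $c_1$ is small and $n\varepsilon^2$ is large. ∎

**Proof of sufficiency in Theorem 3.** Suppose $\gamma^2\mathrm{fat}_\gamma(\mathcal G)\to0$. Then $\gamma^2\mathrm{fat}_\gamma(\mathcal G)$ is bounded, and
$$\delta^2D_4(\delta;\mathcal G)=\sup_{\gamma\ge\delta}\ \frac\delta\gamma\log^4\!\Big(\frac{e\gamma}\delta\Big)\cdot\gamma^2\mathrm{fat}_\gamma(\mathcal G)\longrightarrow0\qquad(\delta\to0).$$
Indeed, both factors are bounded. The second tends to zero uniformly for $\gamma\le\sqrt\delta$, and the first does so for $\gamma>\sqrt\delta$.

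Fix $\lambda>1$, $\tau$ and $\eta>0$, and let $\delta=\eta/\sqrt n$. By Lemma 1 and (1), Lemma 2 applies for all large $n$, uniformly in $P$. Since $V\ge1$, Proposition 1 gives
$$\limsup_n\sup_P\frac{n\,\mathbb E(\hat\theta-\theta)^2}{V(P)}\le\max\Big\{1+C\tau,\ \frac\lambda{\lambda-1}\Big\}+C_\tau\lambda\eta^2 .$$
The estimator depends on neither $\eta$ nor $\tau$. Let $\eta\to0$ and then $\tau\to0$ to obtain the bound $\lambda/(\lambda-1)$. Letting $\lambda=\lambda_n\to\infty$ slowly enough completes the proof. ∎

### C.2 Two Testing Lemmas

We use pairs of priors on the model, indexed by $b\in\{\pm1\}$. Write $\mathbb P_\pm$ for the resulting laws of the observations.

**Lemma 3.** Suppose that $b\theta\ge4\varepsilon$ with probability at least $0.9$ under each prior. Suppose that a sample as in Section 3.1 can be extracted from the observations, except with probability $0.03$. If the minimax risk is at most $\varepsilon$, then $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\ge1/2$.

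*Proof.* Take an estimator with root mean squared error at most $1.1\varepsilon$, and guess $b$ by its sign. By Chebyshev's inequality, each error probability is at most $1.21/16+0.1+0.03<1/4$. The two error probabilities sum to at least $1-\mathrm{TV}$. ∎

In the next lemma, $Z$ takes finitely many values, called *cells*. The outcomes are $Y=r(Z)+B$, where $r$ is fixed and $B\in\{\pm1\}$. The *design* consists of all observations other than the outcomes.

**Lemma 4.** Suppose the design has the same law under $\mathbb P_+$ and $\mathbb P_-$. Given the design, suppose that:

- the outcomes in different cells are independent;
- in each cell, the law of the variables $B$ is a mixture of product laws with means in $[-\gamma,\gamma]$;
- this law does not depend on $b$, except in certain cells, which we call *crowded*.

Then
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)^2\le4\gamma^2\,\mathbb E[\text{number of labeled units in crowded cells}].$$

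*Proof.* A sign with mean $\mu$ is at squared Hellinger distance at most $\mu^2$ from a uniform sign. In a cell with $m$ labels, both mixtures are therefore within squared distance $m\gamma^2$ of the uniform law. So they are within squared distance $4m\gamma^2$ of each other. Sum over the crowded cells and average over the design. ∎

### C.3 Proof of Theorem 1(ii)

For the bound on $n$, use one cell $z$, a fixed $g\in\mathcal G$ with $r=g(z)$, and $\pi=1/2$. Let $B$ have conditional mean $4b\varepsilon(A-\frac12)$, so that $\theta=4b\varepsilon$. Lemmas 3 and 4 give $1/4\le16n\varepsilon^2$.

For the bound on $N$, put $\gamma=12\varepsilon$. Let $Z$ be uniform on $k\ge1$ points that are $\gamma$-shattered with witness $r$. Give each cell an independent uniform sign $s_z$, and set
$$\pi(z)=\frac12+\frac{s_z}4,\qquad\mathbb E[B\mid Z=z,A=a]=\frac{b\gamma}3\Big(a-\frac12-s_z\Big).$$
By §A, some $g\in\mathcal G$ equals $r-b\gamma s/3$ on these points. Hence this law belongs to $\mathcal P_{\rm con}$, with $\theta=b\gamma/3=4b\varepsilon$.

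The law of the design does not depend on $b$. Given the design, the signs $s_z$ remain independent. In a cell containing exactly one unit, with treatment $a$, the posterior mean of $s_z$ is $a-\frac12$. The variable $B$ of that unit is therefore uniform under both priors.

Thus only cells with at least two units are crowded. They contain at most $nN/k$ labeled units in expectation. Lemmas 3 and 4 give $1/4\le4\gamma^2nN/k$, which is the claim. ∎

### C.4 Proof of Theorem 2(ii)

Fix $\gamma\in[C\varepsilon,1]$ and put $K=\lceil\log(\gamma/\varepsilon)\rceil$. Let $z_0,\dots,z_k$ be $\gamma$-shattered with witness $r$. Since $K\le C'\log(e\gamma/(C\varepsilon))$, it suffices to show
$$N\ge c_L\,\frac{\gamma\,(k+1)}{\varepsilon K^2}.\tag{2}$$
If $k<28800K^4$, this follows from $N\ge n\ge c\varepsilon^{-2}$, because $K^2\le C'/\varepsilon$. So assume $k\ge28800K^4$, and put
$$\alpha=\frac{1152K^2\varepsilon}{\gamma k},\qquad\Lambda=100(n+N)\alpha .$$
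We have $\alpha k\le1$ when $C$ is large. We assume $\Lambda\le\Lambda_0$, for a small constant $\Lambda_0=\Lambda_0(L)\le1/100$, and derive a contradiction. This will give $N>\Lambda_0/(200\alpha)$, and hence (2).

**A moment-matching variable.** By Markov's polynomial inequality and the Hahn–Banach theorem, there is a signed measure $\sigma$ on $[0,1]$, of total variation at most $2K^2$, such that
$$\int p\,d\sigma=p'(0)\qquad\text{whenever }\deg p\le K.$$
Since $e^\Lambda/3<1$, there is a random pair $(x,t)\in[0,1]\times\{\pm1\}$ with
$$\mathbb E[t\varphi(x)]=\frac1{6K^2}\int\varphi(x)e^{\Lambda x}\,d\sigma(x)\qquad\text{for all bounded measurable }\varphi .$$
To construct it, use the Jordan decomposition of $\sigma$ and put the remaining probability at $x=0$ with a uniform sign. Then
$$\mathbb E[t\,x^Me^{-\Lambda x}]=0\quad(2\le M\le K),\qquad \mathbb E[tx]\ge\frac1{6K^2}\Big(1-2K^2\sum_{j\ge K}\frac{\Lambda^j}{j!}\Big)\ge\frac1{12K^2}.\tag{3}$$

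**The priors.** For $j=1,\dots,k$, draw independent copies $(x_j,t_j)$ and independent uniform signs $s_j$. Let $\nu$ put mass $1$ at $z_0$ and mass $\alpha x_j$ at $z_j$. Its total mass $|\nu|$ lies in $[1,2]$. Let $Z\sim\nu/|\nu|$.

At $z_0$, let $A$ and $B$ be independent and uniform. At $z_j$, set
$$\pi(z_j)=\frac12+\frac{s_j}4,\qquad\mathbb E[B\mid Z=z_j,A=a]=\frac{b\gamma}3\,a\,t_j\Big(\frac12-s_j\Big).$$
By §A, this law lies in $\mathcal P_{\rm var}$ with $\beta=0$. Its effect satisfies
$$b\theta=\frac{\gamma\alpha}{3|\nu|}\sum_{j=1}^kx_jt_j\Big(\frac12-s_j\Big).$$
The sum has mean at least $k/(24K^2)$ and variance at most $5k/4$. By Chebyshev's inequality, it is at least $k/(48K^2)$ with probability at least $1-2880K^4/k\ge0.9$. On that event, $b\theta\ge\gamma\alpha k/(288K^2)=4\varepsilon$.

**Poisson sampling.** Give the estimator $\mathrm{Poisson}(100n|\nu|)$ labeled units and, independently, $\mathrm{Poisson}(100N|\nu|)$ unlabeled units. By Chebyshev's inequality, these contain a sample of the required size except with probability $0.03$. Under each prior the cells are now independent, and the law of the design does not depend on $b$.

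Consider a cell $z_j$ with $j\ge1$. Fix a configuration of $M$ units in it, including their treatments and observed outcomes. Its probability given $(x_j,t_j,s_j)$ is $x_j^Me^{-\Lambda x_j}$ times a polynomial in $bt_j$, whose coefficients depend only on $s_j$ and the configuration. Only odd powers change with $b$, and every odd power of $t_j$ equals $t_j$. The difference between the two priors is therefore a multiple of $\mathbb E[tx^Me^{-\Lambda x}]$.

By (3), this difference vanishes for $2\le M\le K$. For $M=1$ it vanishes because $\mathbb E[(\frac12+\frac s4)(\frac12-s)]=0$. Hence only cells $z_j$ with $j\ge1$ and more than $K$ units are crowded.

By Poisson size-biasing, the expected number of labeled units in those cells is at most
$$100n\alpha k\cdot\mathbb P(\mathrm{Poisson}(\Lambda)\ge K)\le100n\alpha k\,\Lambda^K .$$
Using $n\le L\varepsilon^{-2}$ and $\gamma/\varepsilon\le e^K$, Lemma 4 gives
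$$\mathrm{TV}^2\le400\gamma^2n\alpha k\,\Lambda^K\le CLK^2(e\Lambda_0)^K .$$
For small $\Lambda_0(L)$, this is below $1/4$ for every $K\ge1$. This contradicts Lemma 3. ∎

### C.5 Proof of Corollary 1

Statement (a) implies (b) because $\mathcal P_{\rm con}\subset\mathcal P_{\rm var}$.

If (b) holds, Theorem 1(ii) gives constants $M_1,M_2$ with $\mathrm{fat}_{M_1/\sqrt n}(\mathcal G)\le M_2n^q$ for all large $n$. Monotonicity in the scale gives (c).

If (c) holds, then $D_4(\delta;\mathcal G)=O(\delta^{-2q})$, because $u^{1-2q}\log^4(eu)$ is bounded on $u\ge1$. Theorem 2(i), with $\varepsilon=M/\sqrt n$ and $M$ large, gives (a). ∎

### C.6 Proof of Necessity in Theorem 3

Suppose $\mathrm{fat}_\gamma(\mathcal G)\ge c_0\gamma^{-2}$ along a sequence $\gamma\to0$, where $c_0>0$. Along this sequence put
$$n=\lceil4/\gamma^2\rceil,\qquad\delta=2/\sqrt n\le\gamma,\qquad k=\lceil c_0\gamma^{-2}\rceil .$$
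Then $n/k\le5/c_0$. Let $Z$ be uniform on $k$ points that are $\gamma$-shattered with witness $r$.

Draw independent uniform signs $b$ and $(s_z)$. Independently, draw $\theta$ from the density $p(\theta)=\frac{15}{16}(1-\theta^2)^2$ on $[-1,1]$, whose Fisher information is $10$. Write $\bar A=2A-1$. For a constant $\rho\in(0,1/2]$, set
$$\pi(z)=\frac{1+\rho s_z}2,\qquad Y=r(Z)+b\delta s_Z+\frac{\theta\bar A}2+\zeta,\qquad\zeta\sim\mathsf N(0,1).$$
Each such law belongs to both models, and $V_{\rm con}=V_{\rm var}=4/(1-\rho^2)$.

**The sign $b$ is hard to detect.** Reveal $\theta$, which can only increase total variation, and condition on the design. The cells are independent. In a cell with $M$ units, the posterior mean of $s_z$ is
$$\mu=\tanh\Big(\mathrm{artanh}(\rho)\sum_i\bar A_i\Big),\qquad|\mu|\le2\rho M .$$
The residuals $y_i=Y_i-r(Z_i)-\theta\bar A_i/2$ in this cell have density
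$$p_0(y)\Big[1+b\mu\tanh\Big(\delta\sum_iy_i\Big)\Big],$$
where $p_0$ is the equal mixture of $\mathsf N(\pm\delta\mathbf 1,I_M)$. The squared Hellinger distance between the cases $b=\pm1$ is at most
$$2\mu^2\delta^2(M+M^2\delta^2)\le16\rho^2\delta^2M^4 .$$
Since $M$ is binomial with mean $n/k$, we have $\mathbb EM^4\le7(n/k)(1+n/k)^3$. Summing over cells gives $\mathrm{TV}^2\le448\rho^2(1+5/c_0)^3$. Fix $\rho$ so that $\mathrm{TV}\le1/2$.

**The undetected sign adds to the risk.** Let $\hat\theta$ be any estimator with finite Bayes risk. Define
$$T=\frac2n\sum_i\bar A_i(Y_i-r(Z_i)),\qquad U=\frac{\sqrt n}2(\hat\theta-T),\qquad G=\frac1{\sqrt n}\sum_i\bar A_i\zeta_i .$$
Then $U$ is a statistic and $G\sim\mathsf N(0,1)$. Given $s$, the variables $\bar A_is_{Z_i}$ are independent signs with mean $\rho$. Hence
$$\frac{\sqrt n}2(\hat\theta-\theta)=G+(U+2b\rho)+O_{L^2}(n^{-1/2}).\tag{4}$$

Condition on the data, $s$ and $b$. The posterior density of $\theta$ vanishes at $\pm1$, so its logarithmic derivative $\sqrt nG/2+p'(\theta)/p(\theta)$ has posterior mean zero. Thus $\bar G=\mathbb E[G\mid\text{data},s,b]$ satisfies $\mathbb E\bar G^2\le40/n$. By orthogonality,
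$$\mathbb E(G+U+2b\rho)^2=1-\mathbb E\bar G^2+\mathbb E(\bar G+U+2b\rho)^2 .$$
Also, $\frac12[(U+2\rho)^2+(U-2\rho)^2]\ge4\rho^2$ pointwise. Therefore
$$\mathbb E(U+2b\rho)^2\ge4\rho^2(1-\mathrm{TV})\ge2\rho^2 .$$
With (4), the Bayes risk satisfies $\frac n4\mathbb E(\hat\theta-\theta)^2\ge1+2\rho^2-o(1)$. Along our sequence, the supremum in Theorem 3 is thus at least $(1+2\rho^2)(1-\rho^2)-o(1)$. The constant exceeds $1$ because $0<\rho\le1/2$. ∎

## D Supporting Lemmas and Proofs

### D.1 Counting Level Sets

Let $\Psi(x)=2x\log^2(e^2/x)$, with $\Psi(0)=0$. This function is continuous and increasing on $[0,1]$. The next lemma is the disambiguation argument of [2]. We include the proof because we need its dependence on the ratio $k/N$.

**Lemma 5.** Let $F\subset\mathbb R^N$ be nonempty, let $k=\mathrm{fat}_\gamma(F)$, and let $t\in\mathbb R$. There is a family $\mathcal S$ of subsets of $\{1,\dots,N\}$, with $\log|\mathcal S|\le N\Psi(k/N)$, such that every $f\in F$ has some $S\in\mathcal S$ with
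$$\{i:f_i\ge t+\gamma\}\subset S\subset\{i:f_i>t-\gamma\}.$$

*Proof.* Give $f$ the label $+$ at $i$ if $f_i\ge t+\gamma$, the label $-$ if $f_i\le t-\gamma$, and no label otherwise. For $E\subset F$, let $\sigma_i(E)$ count the subsets of $\{i,\dots,N\}$ on which $E$ realizes every sign pattern. The empty set counts exactly when $E$ is nonempty.

Let $E_\pm$ be the members of $E$ with label $\pm$ at $i$. A set counted by $\sigma_{i+1}$ for either $E_+$ or $E_-$ is counted for $E$. If it is counted for both, then its union with $\{i\}$ is also counted for $E$. Hence
$$\sigma_i(E)\ge\sigma_{i+1}(E_+)+\sigma_{i+1}(E_-).$$

Given $f$, start with $E=F$ and scan $i=1,\dots,N$. Predict the sign $y$ with larger $\sigma_{i+1}(E_y)$, breaking ties by $+$. If $f$ has label $-y$ at $i$, output $-y$ and replace $E$ by $E_{-y}$. Call this a correction. Otherwise output $y$. The output agrees with every label of $f$, and it is determined by the set of correction times.

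The count $\sigma_i(E)$ never increases, and each correction at least halves it. It stays positive because $f\in E$. If $k=0$, there are no corrections. Otherwise $\sigma_1(F)\le(eN/k)^k$, so there are at most $m=k\log_2(eN/k)\ge k$ corrections. The number of outputs is at most
$$\sum_{j\le m}\binom Nj\le(eN/k)^m\le e^{N\Psi(k/N)} .$$
Let $\mathcal S$ consist of the sets of $+$ positions of these outputs. ∎

### D.2 Proof of Lemma 1

**Removing the constants.** Suppose $\mathcal H$ $\gamma$-shatters $k'\ge2$ points. By §A and symmetry, its restriction to them contains $[-\gamma,\gamma]^{k'}$. Let $\varphi$ be the support function of the restriction of $\mathcal G-\mathcal G$. It is a seminorm, and
$$\varphi(v)+\Big|\sum_jv_j\Big|\ge\gamma\|v\|_1\qquad\text{for all }v.$$

Split the points into two parts, each of size at least $\lfloor k'/2\rfloor$. Suppose each part supported a vector with $\varphi(v)<\gamma\|v\|_1$. Some nonzero linear combination of these two vectors has coordinate sum zero, and it would violate the display.

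So on one part, of size $k\ge\lfloor k'/2\rfloor$, we have $\varphi\ge\gamma\|\cdot\|_1$. Let $Q\subset\mathbb R^k$ be the closure of the restriction of $\mathcal G$ to this part. It is a convex body with $Q-Q\supset[-\gamma,\gamma]^k$.

**Removing the difference.** We first use a classical averaging argument [23]. The function $y\mapsto\mathrm{vol}(Q\cap(y-Q))$ vanishes outside $2Q$ and has integral $\mathrm{vol}(Q)^2$. Hence, for some $x\in Q$, the symmetric body $Q_0=(Q-x)\cap(x-Q)$ has volume at least $2^{-k}\mathrm{vol}(Q)$.

Take a maximal family of disjoint translates of $Q_0$ with centers in $Q-Q$. They lie in $2(Q-Q)$, so by Rogers–Shephard there are at most $16^k$ of them. The translates of $2Q_0$ with the same centers cover $Q-Q$.

The grid $\{\gamma j/32:0\le j\le31\}^k$ lies in $Q-Q$ and has $32^k$ points. So one translate of $2Q_0$ contains a set $F$ of at least $2^k$ grid points. Apply Lemma 5 to $F$ with margin $\gamma/64$, at each of the $31$ midpoints between grid values. The resulting $31$ sets determine the grid point. Therefore
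$$k\log2\le31\,k\,\Psi\big(\mathrm{fat}_{\gamma/64}(F)/k\big),$$
which gives $\mathrm{fat}_{\gamma/64}(F)\ge ck$.

Since $x+Q_0\subset Q$, we obtain $\mathrm{fat}_{\gamma/128}(Q)\ge ck$. By density, $\mathrm{fat}_{\gamma/256}(\mathcal G)\ge ck$. Finally, $k'\le2k+1$. ∎

### D.3 Relative Deviation Inequalities

The next two lemmas hold conditionally on $Z_1,\dots,Z_N$. The first uses a standard rescaling argument for star-shaped classes. The second sums margin bounds, of the kind presented in [3], over geometric levels.

**Lemma 6.** Let $\xi_i=A_i-\pi(Z_i)$ and $\tau\in(0,1)$. If $\mathrm{fat}_\delta(\mathcal H)\le c_\tau N$, then with probability at least $1-e^{-c_\tau N}$,
$$\langle\xi,h\rangle\le8\delta+\tau\|h\|\qquad\text{for all }h\in\mathcal H .$$

*Proof.* It suffices to show $\langle\xi,h\rangle\le8\delta$ whenever $\|h\|\le8\delta/\tau$. Any larger $h$ can be scaled down to this norm within $\mathcal H$, which then gives $\langle\xi,h\rangle\le\tau\|h\|$.

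Let $J=\lceil4/\tau^2\rceil$ and $T=2J\delta$. For $-J\le j<J$, Lemma 5 provides sets $S_j$ with
$$\{h\ge2(j+1)\delta\}\subset S_j\subset\{h>2j\delta\}.$$
The vector $u=-T+2\delta\sum_j\mathbf 1_{S_j}$ is coordinatewise within $2\delta$ of $h$ clipped to $[-T,T]$. Clipping changes $h_i$ by at most $h_i^2/(4T)$. Since $|\xi_i|\le1$,
$$\langle\xi,h\rangle\le\langle\xi,u\rangle+2\delta+\frac{\|h\|^2}{4T}\le\langle\xi,u\rangle+4\delta .$$

There are at most $\exp(2JN\Psi(c_\tau))$ possible vectors $u$, each bounded by $T$. For each of them, Hoeffding's inequality gives $\mathbb P(\langle\xi,u\rangle>4\delta)\le e^{-8N/J^2}$. Choose $c_\tau\le4/J^2$ with $2J\Psi(c_\tau)\le4/J^2$, and take a union bound. ∎

**Lemma 7.** Let $\omega_i=A_i/\pi(Z_i)$, $\tau\in(0,1/2]$ and $\delta\in[1/N,1]$. Put $a_\tau=(1+\tau)^2/(1-\tau)$. If $D_4(\delta;\mathcal H)\le N$, then with probability at least $1-C_\tau/N^2$,
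$$\langle\mathbf 1,h\rangle\le a_\tau\langle\omega,h_+\rangle+C_\tau\Big(\delta+\frac{\log(2N)}N\Big)\qquad\text{for all }h\in\mathcal H .$$
The same holds with $\omega_i=(1-A_i)/(1-\pi(Z_i))$.

*Proof.* Put $t_j=(2\delta/\tau)(1+\tau)^j$ for $j\ge-1$. Sums below run over those $j\ge0$ with $t_{j+1}\le3$. There are at most $C_\tau\log(2N)$ such indices.

The interval $[t_j,t_{j+1}]$ has half-length $\gamma_j=\delta(1+\tau)^j$. Let $\ell_j=1+j\log(1+\tau)$. The hypothesis gives
$$\frac{\mathrm{fat}_{\gamma_j}(\mathcal H)}N\le x_j:=(1+\tau)^{-j}\ell_j^{-4},\qquad\text{and}\qquad\Psi(x_j)\le72(1+\tau)^{-j}\ell_j^{-2}.$$
By Lemma 5, there is a family $\mathcal S_j$ with $\log|\mathcal S_j|\le N\Psi(x_j)$ that contains, for each $h$, a set between $\{h\ge t_{j+1}\}$ and $\{h>t_j\}$.

The $\omega_i$ are independent and nonnegative, with mean $1$ and second moment at most $1/\kappa$. For $\eta=2\kappa\tau$, this gives
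$$\mathbb Ee^{-\eta\omega_i}\le e^{-\eta+\eta^2/(2\kappa)}=e^{-\eta(1-\tau)} .$$
So for each fixed set $S$ and each $u>0$,
$$\mathbb P\Big((1-\tau)|S|>\sum_{i\in S}\omega_i+\frac u\eta\Big)\le e^{-u}.$$
Take $u_j=N\Psi(x_j)+3\log(2N)$ and apply a union bound. With probability at least $1-C_\tau/N^2$, for all $h$ and $j$,
$$(1-\tau)\langle\mathbf 1,\mathbf 1_{\{h\ge t_{j+1}\}}\rangle\le\langle\omega,\mathbf 1_{\{h>t_j\}}\rangle+\frac{u_j}{\eta N}.\tag{5}$$

Let $d_j=t_{j+2}-t_{j+1}=(1+\tau)^2(t_j-t_{j-1})$. Pointwise,
$$h\le t_1+\sum_jd_j\mathbf 1_{\{h\ge t_{j+1}\}},\qquad\sum_jd_j\mathbf 1_{\{h>t_j\}}\le(1+\tau)^2h_+ .$$
Multiply (5) by $d_j$ and sum over $j$. The result follows because $t_1\le C_\tau\delta$, $\sum_jd_j\le5$, and
$$\sum_jd_j\Psi(x_j)\le C\delta\sum_j\ell_j^{-2}\le C_\tau\delta .\qquad∎$$

### D.4 Proof of Lemma 2

We exhibit good weights on an event of probability at least $1-C_\tau/N^2$. Off that event we use $\Phi(\hat w)\le\Phi(0)\le36\lambda$. The minimax theorem is applied to the closure of the restriction of $\mathcal H$ to the sample.

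**Constant effect.** On the event of Lemma 6,
$$\min_{\|v-\xi\|\le\tau}\ \sup_{h\in\mathcal H}\ \langle v,h\rangle=\sup_{h\in\mathcal H}\big[\langle\xi,h\rangle-\tau\|h\|\big]\le8\delta .$$
Let $v$ attain the minimum, and put $m=\mathbb E[\pi(1-\pi)]\ge3\kappa/4$.

Both $\xi_i^2$ and $\xi_i(A_i-\frac12)$ have mean $m$. By Hoeffding's inequality, except with probability $2e^{-c_\tau N}$,
$$\|\xi\|^2\le m+\tau^2\qquad\text{and}\qquad\langle\xi,A-\tfrac12\rangle\ge m-\tau/2 .$$
Then $\|v\|\le\sqrt m+2\tau$ and $\langle v,A-\frac12\rangle\ge m-\tau$.

Take $w=v/\langle v,A-\frac12\rangle$. This cancels the term in $\beta$ in the definition of $I(w)$, so
$$I(w)\le\frac{8\delta}{m-\tau}\le C\delta,\qquad\|w\|^2\le\frac{(\sqrt m+2\tau)^2}{(m-\tau)^2}\le\frac{1+C\tau}m .$$

**Varying effect.** Let $\omega^1_i=A_i/\pi(Z_i)$ and $\omega^0_i=(1-A_i)/(1-\pi(Z_i))$. On the events of Lemma 7, for $l\in\{0,1\}$,
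$$\min_{0\le v\le a_\tau\omega^l}\ \sup_{h\in\mathcal H}\ \langle\mathbf 1-v,h\rangle=\sup_{h\in\mathcal H}\big[\langle\mathbf 1,h\rangle-a_\tau\langle\omega^l,h_+\rangle\big]\le C_\tau\Big(\delta+\frac{\log(2N)}N\Big).$$
Let $v^l$ attain the minimum. It is supported on the units with treatment $l$.

Take $w=v^1-v^0$. By symmetry of $\mathcal H$, the imbalance $I(w)$ is at most twice the right side above. Moreover,
$$\|w\|^2\le a_\tau^2\big(\|\omega^1\|^2+\|\omega^0\|^2\big),$$
and the right side has expectation $a_\tau^2V_0\le(1+C\tau)V_0$.

In both models, the lemma follows from $\Phi(\hat w)\le\Phi(w)$. ∎

## E Omitted Proofs in Section 5

**The convex hull of a finite class.** Suppose $|\mathcal G|\le2^k$ and its convex hull $\gamma$-shatters $m$ points. For uniform signs $s_j$, the sub-Gaussian maximal inequality gives
$$\gamma\le\mathbb E\max_{g\in\mathcal G}\frac1m\sum_js_jg(z_j)\le\sqrt{2k/m}.$$
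So $m\le2k/\gamma^2$. It follows that the hull has $D_4(\delta)\le Ck/\delta^2$, and Theorems 1(i) and 2(i) give the stated sample sizes.

**Proof of Theorem 4.** Labels and units can be discarded, so it suffices to treat $n=\lfloor k/4\rfloor$ and $N=\lfloor k/(256\varepsilon^2)\rfloor$. Put $\rho=8\varepsilon$.

Let $Z$ be uniform on $100N^2$ points. Draw $2^{k-1}$ independent uniform sign vectors on these points, and let $\mathcal G$ consist of the functions $\pm u/4$ as $u$ ranges over them.

Under prior $b$, choose one of these vectors $u$ uniformly. With $\bar A=2A-1$, let $Y\in\{\pm1\}$ and
$$\pi(z)=\frac{1+\rho u_z}2,\qquad\mathbb E[Y\mid Z,A]=\frac b4(\rho\bar A-u_Z).$$
This law belongs to $\mathcal P_{\rm con}$, with $\theta=b\rho/2=4b\varepsilon$.

Let $\mathbb P_0$ be the law under which $Z$, $A$ and $Y$ are independent and uniform. The likelihood ratio of the instance $(u,b)$ with respect to $\mathbb P_0$ is
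$$W_u=\prod_{i\le N}(1+\rho u_{Z_i}\bar A_i)\prod_{i\in\mathcal L}\Big(1+\frac b4Y_i(\rho\bar A_i-u_{Z_i})\Big).$$
Condition on $\mathcal L$ and on distinct values $Z_1,\dots,Z_N$. The values are distinct with probability at least $0.99$. Averaging over a uniform $u$ gives $\mathbb E_uW_u=1$, since the factor belonging to each unit averages to one. Also,
$$\mathbb E_0W_u^2\le(1+\rho^2)^N2^n\le e^{k/2}.$$

The likelihood ratio of $\mathbb P_b$ is the average of $2^{k-1}$ independent copies of $W_u$. Taking expectations over the draw of the class and using Cauchy–Schwarz,
$$\mathbb E\,\mathrm{TV}(\mathbb P_b,\mathbb P_0)\le0.01+\big(2^{1-k}e^{k/2}\big)^{1/2}.$$
For large $k$, some class therefore has $\mathrm{TV}(\mathbb P_+,\mathbb P_-)<1/2$. Lemma 3 gives $R_{\rm con}(n,N)>\varepsilon$. ∎
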